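\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{notn}{Notation}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of uniqueness for stationary LED trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns LED (Leaves of Equal Depth) trees with prescribed leaves and a prescribed branching structure. Sarkociov\'a Reme\v{s}\'{\i}kov\'a, Sarkoci and Trnovsk\'a found that the length of such a tree has at most one regular stationary point and that this point is a global minimizer, although the feasible set is not convex. We give a short proof. A single identity, applied from the root downwards, shows both that Lagrange multipliers exist and that the resulting Lagrange function is convex. The argument needs no case distinction, and it covers the stationary points that are not properly forked, for which the original proof was only outlined. We close by reading off the geometry of the minimizer from the same equations.
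\end{abstract}

\section{Recalling LED trees}\label{secIntro}

Let $G$ be a finite rooted tree with at least two leaves, in which every vertex has either two children or none. We write $r$ for its root, $L$ for its set of leaves and $I$ for its set of inner vertices, the root included. By placing each vertex $v$ at a point $x_v\in\mathbb{R}^n$ and drawing the edges as segments, we obtain a \emph{Euclidean tree}. Different vertices are allowed to occupy the same point. We use the following terms from \cite{SST}.

\begin{itemize}
\item The \emph{root path} of a vertex joins it to $r$. Its Euclidean length is the \emph{depth} of the vertex.
\item The \emph{height} of a vertex is the greatest Euclidean length of a path descending from it to a leaf.
\item A \emph{hanging type} is specified by $G$ and the positions of the leaves.
\end{itemize}

\begin{dfn}[\cite{SST}]
A \emph{LED tree} is a Euclidean tree in which the depth is constant on $L$.
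\end{dfn}

In a LED tree, all paths descending from a given vertex to a leaf are equally long. Hence the length of an edge is the height of the parent minus the height of the child.

LED trees were proposed in \cite{SST} as a model for the evolution of languages. The equal depth condition is also known in circuit design, where such trees are called zero-skew trees. There they are studied mostly in the rectilinear metric, with detours permitted; see, for instance, Kahng and Tsao \cite{KT}.

\section{Overview of the argument}\label{secOverview}

The main result of \cite{SST} (Propositions 9.1 and 9.2 together with Remark 9.1) says that a stationary point of the length, among the LED trees of one hanging type, is optimal and unique. We know of no proof other than the one given there. That proof parametrizes the feasible set by hyperboloids, constructs height preserving tangent vectors and derives four geometrical lemmas. It then builds edge weights, checks the Karush--Kuhn--Tucker conditions of a convex relaxation by a computation along root paths, and compares angles to see that the weights are positive. It is written out for \emph{properly forked} trees, in which the three edges at each non-root inner vertex leave it in three different directions.

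We obtain the weights directly from the Lagrange multiplier rule for the original problem, which makes all these constructions unnecessary. The weights satisfy two equations at each inner vertex, (\ref{eqSum}) and (\ref{eqBalance}) below. Both appear in \cite[Sec.~8]{SST}, and the plan of proving positivity from the root downwards is also taken from \cite{SST}. The new ingredient is their combination (\ref{eqKey}), which justifies the multiplier rule and gives the positivity at the same time. To treat these two questions together, we attach a multiplier to the objective function, as John did \cite{John}. The final comparison of lengths is the classical argument behind Maxwell's formula for Steiner trees (Gilbert and Pollak \cite{GP}, Ivanov and Tuzhilin \cite{IT}), applied with weights.

The problem is set up in Sec.~\ref{secProblem}, and the entire proof is in Sec.~\ref{secWeights} and \ref{secOptimality}. Geometrical consequences are collected in Sec.~\ref{secSteiner}.

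\section{The minimization problem and its stationary points}\label{secProblem}

Let us fix a hanging type. A Euclidean tree is then a point $x=(x_v)_{v\in I}$ of $(\mathbb{R}^n)^I$.

\begin{notn}
For such a point,
\begin{itemize}
\item $e_v=x_{p}-x_v$ is the vector leading from a vertex $v\neq r$ to its parent $p$,
\item $u_v=e_v/\|e_v\|$ whenever $e_v\neq0$, and $u_r=0$,
\item $\lambda(x)=\sum_{v\neq r}\|e_v\|$ is the length of the tree,
\item $d_\ell(x)$ is the depth of the leaf $\ell$.
\end{itemize}
Further, $L(v)$ is the set of leaves whose root path contains $v$.
\end{notn}

Having chosen a leaf $\ell_0$, we minimize $\lambda$ on the feasible set
\[
\Omega=\{x : d_\ell(x)-d_{\ell_0}(x)=0 \text{ for all } \ell\in L\setminus\{\ell_0\}\}.
\]

\begin{dfn}[\cite{SST}]
A point $x\in\Omega$ is \emph{regular} if all its edges have positive length and $u_a\neq u_b$ for the two children $a,b$ of every inner vertex. A \emph{stationary point} is a regular point at which the derivative of $\lambda$ vanishes on the tangent space of $\Omega$.
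\end{dfn}

The existence of this tangent space will be verified in the next section. The only outside result we need, apart from the Cauchy--Schwarz inequality, is the \emph{multiplier rule} of calculus. Let $g_1,\dots,g_m$ be smooth near a common zero $x$, with linearly independent gradients at $x$. Then their common zero set is a smooth manifold near $x$, and its tangent space at $x$ is the orthogonal complement of these gradients. Consequently, the derivative of a smooth function $f$ vanishes on this space if and only if $\nabla(f+\sum_i\mu_ig_i)(x)=0$ for some real $\mu_1,\dots,\mu_m$.

\section{The Lagrange function as a weighted length}\label{secWeights}

For $c\in\{0,1\}$ and real numbers $\mu_\ell$, $\ell\neq\ell_0$, let us define on $(\mathbb{R}^n)^I$ the function
\[
F=c\lambda+\sum_{\ell\neq\ell_0}\mu_\ell\,(d_\ell-d_{\ell_0})=c\lambda+\sum_{\ell\in L}\mu_\ell\, d_\ell,
\]
where $\mu_{\ell_0}$ is chosen so that $\sum_{\ell\in L}\mu_\ell=0$. The term $\|e_v\|$ occurs in $d_\ell$ exactly when $\ell\in L(v)$, and so
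\[
F=\sum_{v\neq r}y_v\|e_v\|,\qquad\text{where}\quad y_v=c+\sum_{\ell\in L(v)}\mu_\ell .
\]
The same formula assigns to the root the weight $y_r=c$. If $v$ has children $a$ and $b$, then $L(v)$ is the disjoint union of $L(a)$ and $L(b)$, which gives
\begin{equation}\label{eqSum}
y_a+y_b=c+y_v .
\end{equation}

\begin{lem}\label{lemSign}
Let $x$ be a regular point with $\nabla F(x)=0$. If $c=0$, then all weights $y_v$ are zero. If $c=1$, then all of them are positive.
\end{lem}

\begin{proof}
Let $v$ be an inner vertex with children $a,b$, taken in either order. The gradient of $F$ with respect to $x_v$ vanishes, that is,
\begin{equation}\label{eqBalance}
y_au_a+y_bu_b=y_vu_v .
\end{equation}
This includes the case $v=r$, since $u_r=0$. Taking the scalar product of (\ref{eqBalance}) with $u_b$ and subtracting it from (\ref{eqSum}), we get
\begin{equation}\label{eqKey}
y_a\,(1-u_a\cdot u_b)=c+y_v\,(1-u_v\cdot u_b).
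\end{equation}
Here $1-u_v\cdot u_b\geq0$, and $1-u_a\cdot u_b>0$ because $u_a$ and $u_b$ are distinct unit vectors. Thus for $c=0$, the equality $y_v=0$ implies $y_a=0$, and for $c=1$, the inequality $y_v>0$ implies $y_a>0$. Since $y_r=c$, both claims follow by induction from the root.
\end{proof}

For $c=0$ we have $y_\ell=\mu_\ell$ at each leaf. The first claim therefore says that the gradients of the constraints $d_\ell-d_{\ell_0}$, $\ell\neq\ell_0$, are linearly independent at every regular point. So $\Omega$ has a tangent space at such a point, and the multiplier rule applies.

\section{Optimality and uniqueness of a stationary point}\label{secOptimality}

\begin{theorem}\label{thmMain}
Let $x$ be a stationary point of $\lambda$ on $\Omega$. Then $\lambda(x')>\lambda(x)$ for every other point $x'\in\Omega$, regular or not. In particular, $x$ is the only global minimizer and the only stationary point.
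\end{theorem}

\begin{proof}
The multiplier rule provides a function $F$ with $c=1$ and $\nabla F(x)=0$. Its weights are positive by Lemma \ref{lemSign}. Let $e_v$ and $u_v$ refer to $x$, and let $e'_v$ be the edge vectors of an arbitrary $x'\in(\mathbb{R}^n)^I$. Since edge vectors are affine functions of the tree,
\[
0=\nabla F(x)\cdot(x'-x)=\sum_{v\neq r}y_v\,u_v\cdot(e'_v-e_v).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eqCompare}
F(x')=\sum_{v\neq r}y_v\|e'_v\|\;\geq\;\sum_{v\neq r}y_v\,u_v\cdot e'_v=\sum_{v\neq r}y_v\,u_v\cdot e_v=F(x).
\end{equation}
As $F=\lambda$ on $\Omega$, we have $\lambda(x')\geq\lambda(x)$ for all $x'\in\Omega$.

Suppose that equality holds for some $x'\in\Omega$, $x'\neq x$. Then (\ref{eqCompare}) forces $e'_v=\|e'_v\|u_v$ for all $v\neq r$. Let us choose a vertex $v$ with $x'_v\neq x_v$ such that all vertices below it have the same position in both trees. The leaves are fixed, so $v$ has children $a,b$, and their heights are the same in both trees. In passing from $x$ to $x'$, the lengths of $e_a$ and $e_b$ therefore change by the same amount $t$, namely the change in the height of $v$. Hence
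\[
t\,u_a=e'_a-e_a=x'_v-x_v=e'_b-e_b=t\,u_b .
\]
Since $u_a\neq u_b$, we get $t=0$ and $x'_v=x_v$, a contradiction.

Finally, of two different stationary points, each would be strictly shorter than the other.
\end{proof}

\begin{rem}
The uniqueness proof in \cite{SST} also looks at a moved vertex with an unmoved child, and it appeals to strict convexity of the distance from a fixed point. That distance is affine along rays issuing from the point, so a motion along the edge has to be excluded as well. This is why we used both children.
\end{rem}

\begin{rem}
Stationary points that are not properly forked do occur. Take the leaves $A=(-1,0)$, $B=(1,0)$, $C=(5,0)$, the parent $X=(0,0)$ of $A$ and $B$, and the root $R=(2,0)$ with children $X$ and $C$. This is a regular point at which the gradient of $\lambda+\frac12(d_A-d_B)$ vanishes, yet the edges $XB$ and $XR$ leave $X$ in the same direction.
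\end{rem}

\begin{rem}
We also recover the optimality of $x$ in the convex relaxation of \cite[Sec.~8]{SST}. There, a competitor is any $x'\in(\mathbb{R}^n)^I$ together with numbers $z_v\geq\|e'_v\|$ that have the same sum along the root path of every leaf. Using $\sum_{\ell\in L}\mu_\ell=0$, the positivity of the weights and (\ref{eqCompare}), we find
\[
\sum_{v\neq r}z_v=\sum_{v\neq r}y_vz_v\geq F(x')\geq F(x)=\lambda(x).
\]
\end{rem}

\section{Comparison with weighted Steiner trees}\label{secSteiner}

By (\ref{eqCompare}), a stationary LED tree minimizes a positively weighted length among \emph{all} Euclidean trees of its hanging type. It is thus a weighted Steiner tree of fixed topology, of the kind considered by Gilbert \cite{Gilbert}, and (\ref{eqBalance}) is the usual balance of forces in such a tree.

The geometrical Lemmas 7.1--7.4 of \cite{SST}, on which the original proof rests, now follow from this balance. At the root, (\ref{eqBalance}) and the positivity of the weights give $u_a=-u_b$. At any other inner vertex, $u_v$ is a positive combination of $u_a$ and $u_b$, so the three edges lie in a plane. If two of them are parallel, then all three are, because no weight is zero. Two of the edges then leave the vertex in the same direction. In a properly forked stationary tree, therefore, no two edges at a non-root inner vertex are parallel.

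\begin{thebibliography}{9}

\bibitem{Gilbert}
E. N. Gilbert, Minimum cost communication networks, \emph{Bell System Tech. J.} 46 (1967), 2209--2227.

\bibitem{GP}
E. N. Gilbert and H. O. Pollak, Steiner minimal trees, \emph{SIAM J. Appl. Math.} 16 (1968), 1--29.

\bibitem{IT}
A. O. Ivanov and A. A. Tuzhilin, The length of a minimal tree with a given topology: generalization of Maxwell formula, arXiv:1101.2117 (2011).

\bibitem{John}
F. John, Extremum problems with inequalities as subsidiary conditions, in \emph{Studies and Essays Presented to R. Courant on his 60th Birthday}, Interscience, New York, 1948, 187--204.

\bibitem{KT}
A. B. Kahng and C.-W. A. Tsao, Planar-DME: a single-layer zero-skew clock tree router, \emph{IEEE Trans. Comput.-Aided Des. Integr. Circuits Syst.} 15 (1996), 8--19.

\bibitem{SST}
M. Sarkociov\'a Reme\v{s}\'{\i}kov\'a, P. Sarkoci and M. Trnovsk\'a, Length-minimizing LED trees, arXiv:2408.11385 (2024).

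\end{thebibliography}

\end{document}
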